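# A Fourth-Root Law for Lagrange Multiplier Sensitivity at Rank-Deficient Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the abstract constraint set of a smooth optimization problem has a convex tangent cone, the minimum norm Lagrange multiplier gives an achievable rate of cost improvement per unit constraint violation. We determine how much it can overestimate the achievable rate on the set of matrices of bounded rank, at a local minimum whose rank is $k\ge1$ below the bound. Suppose that this multiplier exists and is nonzero, and that the active constraint gradients span a space of dimension $n=m(m+1)/2$, with $m\ge k$. Then the overestimate is at most the factor $\sqrt{1+\kappa^2(m/k-1)}$, where $\kappa$ is a condition number of the linearized constraints. This factor is attained for every integer $m>k$ and every $\kappa\ge1$. For fixed $k$ and $\kappa$, the worst case thus grows as the fourth root of $n$. The proof rests on a sharp approximation theorem for projections of low-rank matrices.

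## 1. INTRODUCTION

Our subject is the problem

$$
\begin{aligned}&\text{minimize}\quad f(x)\\&\text{subject to}\quad x\in X,\qquad g_j(x)\le0,\quad j=1,\ldots,r,\end{aligned}\tag{P}
$$

where $X=\{x\in\Re^{p\times q}\mid \operatorname{rank}x\le\ell\}$, and $f$ and the $g_j$ are continuously differentiable.

A prime indicates a transpose or an adjoint. Matrices carry the inner product $\langle x,y\rangle=\operatorname{tr}(x'y)$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. We write $P_S$ for orthogonal projection on a subspace $S$, $u^+$ for the componentwise positive part of a vector $u$, and $g^+(x)$ for $(g_1(x),\ldots,g_r(x))^+$.

Let $x^*$ be a local minimum whose *rank slack* $k=\ell-\operatorname{rank}x^*$ is positive. The *optimal rate of improvement* at $x^*$ is

$$
\rho=\limsup_{x\to x^*,\ x\in X,\ g^+(x)\ne0}\ \frac{f(x^*)-f(x)}{\|g^+(x)\|}.
$$

Bertsekas [Ber04] proved that for any abstract set with a convex tangent cone at $x^*$, a nonzero minimum norm multiplier $\mu^*$ satisfies $\rho\ge\|\mu^*\|$. He also gave an example with a nonconvex tangent cone in which $\|\mu^*\|=\sqrt2\,\rho$. In our setting the tangent cone is nonconvex whenever $\ell<\min\{p,q\}$ (see [ScU15]), and we ask what takes the place of the factor $\sqrt2$.

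Put $c=-\nabla f(x^*)$, and define a linear map $G$ by

$$
(Gd)_j=\begin{cases}\langle\nabla g_j(x^*),d\rangle&\text{if }g_j(x^*)=0,\\0&\text{otherwise.}\end{cases}
$$

We have $x^*+d\in X$ whenever $\operatorname{rank}d\le k$, so the tangent cone contains all matrices of rank one. Hence the Lagrange multipliers in the sense of [Ber04] are the vectors $\mu\ge0$ that vanish on the inactive constraints and satisfy $G'\mu=c$. We assume throughout that a multiplier exists and that the one of minimum norm, $\mu^*$, is nonzero.

Besides $k$, our bound depends on two parameters. The first is the dimension $n$ of the span $S$ of the active constraint gradients. We express it through the real number

$$
m=\frac{\sqrt{8n+1}-1}{2},\qquad\text{so that}\qquad n=\frac{m(m+1)}2 .
$$

The second is a condition number. By the optimality conditions of the quadratic program that defines $\mu^*$, the polyhedron $\{d\mid (Gd)^+=\mu^*\}$ is nonempty (cf. [BeO02]). Its element $d^*$ of minimum norm belongs to $S$ and satisfies

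$$
\langle c,d^*\rangle=\mu^{*\prime}Gd^*=\|\mu^*\|^2. \tag{1.1}
$$

Let $L$ be the least Lipschitz constant of the map $d\mapsto(Gd)^+$, and define

$$
\kappa=\frac{L\,\|d^*\|}{\|\mu^*\|}\ \ge 1 .
$$

If the active gradients are linearly independent, $\kappa$ is at most the ratio of the extreme singular values of the active Jacobian. If they are orthonormal, $\kappa=1$.

Our main results follow, with proofs in Section 2. The first needs no constraint qualification and allows nonunique multipliers.

**Proposition 1.1:** Let $x^*$ be a local minimum of (P) with rank slack $k\ge1$ and minimum norm multiplier $\mu^*\ne0$. Let $\tau=\max\{0,m/k-1\}$. There is a matrix $d$ of rank at most $k$ such that $x^*+td$ is infeasible for all small $t>0$, and

$$
\rho\ \ge\ \lim_{t\downarrow0}\frac{f(x^*)-f(x^*+td)}{\|g^+(x^*+td)\|}\ \ge\ \frac{\|\mu^*\|}{\sqrt{1+\kappa^2\tau}}. \tag{1.2}
$$

**Proposition 1.2:** Let $m>k\ge1$ and $s\ge0$ be integers, and let $\kappa\ge1$. There is a problem (P), with linear constraints and a strongly convex quadratic cost, whose unique global minimum $x^*$ has rank $s$, rank slack $k$, $n=m(m+1)/2$, condition number $\kappa$, and

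$$
\rho=\frac{\|\mu^*\|}{\sqrt{1+\kappa^2(m/k-1)}}>0 .
$$

The point $x^*$ remains the unique global minimum when the rank constraint is removed.

Thus a rank bound that has no effect on the solution can have a large effect on its sensitivity. Let $\Gamma(n,k,\kappa)$ be the supremum of $\|\mu^*\|/\rho$ over all problems and local minima as above with rank slack $k$, $\dim S\le n$, and condition number at most $\kappa$. The matrix sizes are unrestricted. For $\lfloor m\rfloor>k$, the two propositions give

$$
1+\kappa^2\Big(\frac{\lfloor m\rfloor}{k}-1\Big)\ \le\ \Gamma(n,k,\kappa)^2\ \le\ 1+\kappa^2\Big(\frac mk-1\Big). \tag{1.3}
$$

This determines $\Gamma$ exactly when $m$ is an integer. It also shows that, uniformly in $\kappa$,

$$
\Gamma(n,k,\kappa)\sim\frac{\kappa\,(2n)^{1/4}}{\sqrt k}\qquad\text{as }\ n/k^2\to\infty .
$$

The extremal problems have nonunique multipliers. The next result shows that, for large $k$ and $n/k^2$, assuming linear independence gains a factor $\sqrt2$ and no more.

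**Proposition 1.3:** Let $\Gamma_0(n,k,\kappa)$ be the same supremum, restricted to problems with linearly independent active gradients. For every $\epsilon>0$ there is a $K$ such that, for all $\kappa\ge1$, $k\ge1$, and $n\ge Kk^2$,

$$
\Gamma_0(n,k,\kappa)\ge(1-\epsilon)\,\kappa\sqrt{\frac m{2k}} .
$$

If in addition $k\ge K$, then

$$
\Gamma_0(n,k,\kappa)\le(1+\epsilon)\,\kappa\sqrt{\frac m{2k}} .
$$

The sensitivity interpretation of $\mu^*$ is due to Bertsekas, Ozdaglar, and Tseng [BOT04] for convex problems, and to [Ber04] for smooth ones. Later work on problems that combine a rank bound with equality constraints, such as the optimality conditions of Li and Luo [LiL23] and the exact penalty method of Wang, Xiao, and Liu [WXL26], uses transversality assumptions. In [WXL26], for instance, the constraint Jacobian is surjective on the tangent space of the fixed-rank manifold through the point. Every first order constraint perturbation can then be realized within $X$, so the loss studied here does not occur.

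The number $m$ is familiar from exact rank reduction. A consistent system of $n$ linear equations in a matrix variable has a solution of rank at most $\lfloor m\rfloor$. See de Seguins Pazzis [dSP11], and Barvinok [Bar95] and Pataki [Pat98] for the semidefinite version. Applied to $P_Sd=d^*$, this gives $\rho\ge\|\mu^*\|$ when $k\ge\lfloor m\rfloor$. Our contribution concerns the smaller values of $k$. Lemma 2.1 shows that for $k\le m$, every $e\in S$ admits a matrix $d$ of rank at most $k$ with

$$
\|e-P_Sd\|^2\le(1-k/m)\|e\|^2 .
$$

Among related results, So, Ye, and Zhang [SYZ08] approximate each equation within multiplicative factors, assuming positive semidefinite coefficient matrices. Barvinok and Rudelson [BaR22] obtain exact rank-one solutions under a spectral condition on an orthonormal basis of the coefficient space. Lemma 2.1 restricts only the dimension of $S$, and to our knowledge it is new.

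The following example underlies Prop. 1.2.

**Example 1.1:**

Let $S\subset\Re^{N\times N}$ have an orthonormal basis $e,b_2,\ldots,b_n$, where $n\ge2$. For $\kappa\ge1$, put

$$
Hx=\big(\langle e,x\rangle,\ \kappa\langle b_2,x\rangle,\ldots,\kappa\langle b_n,x\rangle\big),\qquad Gx=(Hx,-Hx).
$$

We minimize $-\langle e,x\rangle$ subject to $Gx\le0$ and $\operatorname{rank}x\le k$. The point $x^*=0$ is optimal, with $c=e$, $\mu^*=(1,0,\ldots,0)$, and $d^*=e$. The scalar inequality

$$
(a^+-b^+)^2+\big((-a)^+-(-b)^+\big)^2\le(a-b)^2
$$

shows that $L\le\kappa$, and $\|(Gb_2)^+\|=\kappa$ gives equality. So the condition number is $\kappa$. Since $\|(Gx)^+\|=\|Hx\|$, homogeneity yields

$$
\frac{\|\mu^*\|^2}{\rho^2}=1+\kappa^2(C-1),\qquad C=\inf\big\{\|P_Sd\|^2\ \big|\ \operatorname{rank}d\le k,\ \langle e,d\rangle=1\big\}. \tag{1.4}
$$

Now let $N=m>k$, let $S$ be the space of symmetric matrices, and let $e=I/\sqrt m$. If $\operatorname{rank}d\le k$ and $\Pi$ is the orthogonal projector on the range of $d$, then

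$$
\operatorname{tr}d=\langle\Pi,d\rangle=\langle\Pi,P_Sd\rangle\le\sqrt k\,\|P_Sd\|.
$$

Equality holds when $d$ is an orthogonal projector of rank $k$. Hence $C=m/k$, and equality holds throughout (1.2). The same computation shows that the constant $1-k/m$ of Lemma 2.1 is attained.

In exact rank reduction $m$ is rounded down, so one might expect the lower bound in (1.3) to be exact for every $n$. Our second example shows that this is false. We leave open the exact value of $\Gamma$ for noninteger $m$.

**Example 1.2:**

We construct a subspace with $n=65$, so that $\lfloor m\rfloor=10$, for which $C>10$ in (1.4) when $k=1$.

Identify $\Re^4$ with the complex pairs $z=(z_0,z_1)$, and $\Re^8$ with the complex quadruples $w=(w_0,\ldots,w_3)$. Put $w_{-1}=w_4=0$. For $j=0,\ldots,4$, consider the forms

$$
\frac{\sqrt{4-j}\,z_0w_j+\sqrt j\,z_1w_{j-1}}{\sqrt8},\qquad
\frac{\sqrt{4-j}\,\bar z_1w_j-\sqrt j\,\bar z_0w_{j-1}}{\sqrt8},
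$$

which come from the classical Clebsch–Gordan formula. Their real and imaginary parts are twenty real bilinear forms $z'F_iw$, with orthonormal matrices $F_i$. Collect them in a map $B(z,w)\in\Re^{20}$. For each $j$, the cross terms of the two squared moduli cancel, and summation gives

$$
\|B(z,w)\|^2=\tfrac58\|z\|^2\|w\|^2. \tag{1.5}
$$

Partition the $12\times12$ matrices into blocks of sizes 4 and 8. Let $S_0$ consist of the symmetric matrices whose two diagonal blocks are traceless and whose upper right block lies in the span of the $F_i$. Its dimension is $9+35+20=64$.

Let $d=uv'$, where $u=(u_1,u_2)$ and $v=(v_1,v_2)$, and let $t_i=u_i'v_i$. Polarizing (1.5), we get

$$
B(u_1,v_2)'B(v_1,u_2)+B(u_1,u_2)'B(v_1,v_2)=\tfrac54t_1t_2 .
$$

With $a=\|u_1\|\|u_2\|\|v_1\|\|v_2\|$, the second term on the left is at most $5a/8$. Also $\|B(u_1,v_2)\|^2+\|B(v_1,u_2)\|^2\ge5a/4$. Hence the off-diagonal blocks contribute

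$$
\tfrac12\|B(u_1,v_2)+B(v_1,u_2)\|^2\ge\tfrac54t_1t_2
$$

to $\|P_{S_0}d\|^2$. The symmetric part of $u_iv_i'$ has squared norm at least $t_i^2$. With $\xi=(t_1/2,\ t_2/\sqrt8)$, we therefore have

$$
\|P_{S_0}d\|^2\ge\tfrac34t_1^2+\tfrac54t_1t_2+\tfrac78t_2^2=\xi'Q\xi,\qquad Q=\begin{pmatrix}3&5/\sqrt2\\5/\sqrt2&7\end{pmatrix}.
$$

The eigenvalues $5\pm\sqrt{33/2}$ of $Q$ are positive. Let $\omega$ be a unit eigenvector for the larger one. Put $e=\operatorname{diag}(\omega_1I_4/2,\ \omega_2I_8/\sqrt8)$, a unit matrix orthogonal to $S_0$, and let $S$ be spanned by $e$ and $S_0$. Since $\langle e,d\rangle=\omega'\xi$, we conclude that

$$
C\ge6+\sqrt{33/2}>10 .
$$

## 2. PROOFS

We begin with the approximation result.

**Lemma 2.1:** Let $k\ge1$ be an integer, let $m\ge k$ be real, and let $S\subset\Re^{p\times q}$ be a subspace with $\dim S\le m(m+1)/2$. For every $e\in S$ there is a matrix $d$ of rank at most $k$ such that

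$$
\|e-P_Sd\|^2\le\Big(1-\frac km\Big)\|e\|^2 .
$$

**Proof:** We may assume that $\|e\|=1$. We use induction on $k$.

*The case $k=1$.* Take a singular value decomposition $e=\sum_i\sigma_iu_iv_i'$, with $\sigma_1\ge\sigma_2\ge\cdots>0$. If $\sigma_1^2\ge1/m$, then $d=\sigma_1u_1v_1'$ suffices, because $\|e-P_Sd\|\le\|e-d\|$.

Suppose then that $\sigma_i^2<1/m$ for all $i$. Rounding with random signs is a standard device (see, e.g., [NRT99]). To get the exact constant, we randomize the magnitudes as well. Let $(t_i)$ have the Dirichlet distribution with parameters $(m\sigma_i^2/2)$, so that

$$
t_i\ge0,\qquad\sum_it_i=1,\qquad\mathbb E[t_it_j]=\frac{m\sigma_i^2\sigma_j^2+2\delta_{ij}\sigma_i^2}{m+2}.
$$

Let $\chi_i$ be uniform random signs, independent of each other and of $(t_i)$, and put

$$
\xi_i=\chi_i\sqrt{t_i/\sigma_i},\qquad W=\Big(\sum_i\xi_iu_i\Big)\Big(\sum_i\xi_iv_i\Big)' .
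$$

Then $W$ has rank one and $\langle e,W\rangle=\sum_it_i=1$.

Let $b$ be a matrix orthogonal to $e$, and write $b_{ij}=u_i'bv_j$. We have $\sum_i\sigma_ib_{ii}=0$ and

$$
\langle b,W\rangle=\sum_ib_{ii}\xi_i^2+\sum_{i<j}(b_{ij}+b_{ji})\xi_i\xi_j .
$$

We square and average, first over the signs. Using $\mathbb E[\xi_i^2\xi_j^2]=(m\sigma_i\sigma_j+2\delta_{ij})/(m+2)$ and $m\sigma_i\sigma_j\le1$, we obtain

$$
\mathbb E\langle b,W\rangle^2=\frac{2}{m+2}\sum_ib_{ii}^2+\frac{m}{m+2}\sum_{i<j}\sigma_i\sigma_j(b_{ij}+b_{ji})^2\le\frac{2\|b\|^2}{m+2}.
$$

Complete $e$ to an orthonormal basis of $S$. At most $m(m+1)/2-1=(m-1)(m+2)/2$ matrices are added, so

$$
\mathbb E\|P_SW\|^2\le1+\frac{(m-1)(m+2)}2\cdot\frac2{m+2}=m .
$$

Choose a realization with $\|P_SW\|^2\le m$, and set $d=W/m$. Then $\|e-P_Sd\|^2\le1-2/m+1/m=1-1/m$.

*The induction step.* Let $k\ge2$. For $y\in\Re^q$, define

$$
U_y=\{by\mid b\in S\},\qquad S_y=\{b\in S\mid by=0\},\qquad V_y=\{P_S(zy')\mid z\in\Re^p\}.
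$$

The map $z\mapsto P_S(zy')$ is the adjoint of the map $b\mapsto by$ on $S$. Hence its kernel is $U_y^\perp$, the space $S$ is the orthogonal sum of $V_y$ and $S_y$, and $\dim S_y=\dim S-\dim U_y$.

Call $y$ *admissible* if the squared distance from $e$ to $V_y$ is at most $1-1/m$. Admissible vectors exist by the case $k=1$. Choose one for which $\nu=\dim U_y$ is largest, and write

$$
e=P_S(zy')+R,\qquad z\in U_y,\quad R\in S_y,\quad\|R\|^2\le1-\frac1m .
$$

Note that $z\ne0$, since $\|R\|<\|e\|$.

We claim that the range of $R$ lies in $U_y$. The argument adapts the maximal dimension method used for locally linearly dependent operators (see [BrS99]). If the claim fails, there is a $w\perp U_y$ with $v=R'w\ne0$. Since $w'Rv=\|v\|^2>0$, we can choose $\hat z=z+\lambda w$ with $\hat z'Rv>0$. As $P_S(wy')=0$, we have

$$
\big\|e-P_S\big(\hat z(y+tv)'\big)\big\|^2=\|R-tP_S(\hat zv')\|^2=\|R\|^2-2t\,\hat z'Rv+O(t^2).
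$$

Thus $y+tv$ is admissible for small $t>0$.

Now choose $b_1,\ldots,b_\nu\in S$ such that the vectors $b_iy$ form a basis of $U_y$. We have $Rv\notin U_y$, because $w'Rv\ne0$. So for small $t>0$ the vectors

$$
b_1(y+tv),\ \ldots,\ b_\nu(y+tv),\ \ Rv=t^{-1}R(y+tv)
$$

are linearly independent elements of $U_{y+tv}$. This contradicts the maximality of $\nu$ and proves the claim.

Suppose first that $\nu\ge m$. Then $\dim S_y\le(m-1)m/2$. The induction hypothesis, with $k-1$ and $m-1$, gives a matrix $d_1$ of rank at most $k-1$ such that

$$
\|R-P_{S_y}d_1\|^2\le\frac{m-k}{m-1}\|R\|^2\le1-\frac km .
$$

Choose $z_1$ with $P_S(z_1y')=P_{V_y}(e-d_1)$. Then $d=d_1+z_1y'$ has rank at most $k$, and $e-P_Sd=R-P_{S_y}d_1$, as required.

Suppose next that $\nu<m$. Let $\Pi=zz'/\|z\|^2$ and $R_1=R-\Pi R$. By the claim, the range of $R_1$ lies in $U_y\cap z^\perp$, so $\operatorname{rank}R_1\le\nu-1<m-1$. Keeping at most $k-1$ leading terms of the singular value decomposition of $R_1$, we obtain a matrix $d_1$ with

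$$
\|R_1-d_1\|^2\le\Big(1-\frac{k-1}{m-1}\Big)\|R_1\|^2\le1-\frac km .
$$

The matrix $zy'+\Pi R$ has rank at most one, so $d=zy'+\Pi R+d_1$ has rank at most $k$. It satisfies $e-P_Sd=P_S(R_1-d_1)$, which completes the induction. **Q.E.D.**

**Proof of Proposition 1.1:** Let $d$ have rank at most $k$ and satisfy $\langle c,d\rangle>0$. Since $\langle c,d\rangle=\mu^{*\prime}Gd\le\|\mu^*\|\|(Gd)^+\|$, we have $(Gd)^+\ne0$. The points $x^*+td$ therefore lie in $X$ and are infeasible for small $t>0$. A first order expansion gives

$$
\rho\ge\lim_{t\downarrow0}\frac{f(x^*)-f(x^*+td)}{\|g^+(x^*+td)\|}=\frac{\langle c,d\rangle}{\|(Gd)^+\|}. \tag{2.1}
$$

It remains to choose $d$.

Let $e\in S$ be nonzero. Lemma 2.1, with $\max\{m,k\}$ in place of $m$, yields a matrix of rank at most $k$ whose projection on $S$ makes an acute angle $\theta$ with $e$, where $\sin^2\theta\le\tau/(1+\tau)$. Thus $\tan^2\theta\le\tau$, and after rescaling we have

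$$
\operatorname{rank}d\le k,\qquad P_Sd=e+z,\qquad\langle e,z\rangle=0,\qquad\|z\|^2\le\tau\|e\|^2. \tag{2.2}
$$

Note that $Gd$ and $\langle c,d\rangle$ depend only on $P_Sd$. If $\tau=0$, we take $e=d^*$, and (1.2) follows from (1.1) and (2.1).

If $\tau>0$, we take for $e$ the solution of the regularized problem

$$
\gamma=\min\big\{\|(Ge)^+\|^2+\tau L^2\|e\|^2\ \big|\ e\in S,\ \langle c,e\rangle=1\big\}.
$$

By (1.1), the matrix $d^*/\|\mu^*\|^2$ is feasible, so

$$
0<\gamma\le\frac{1+\kappa^2\tau}{\|\mu^*\|^2}. \tag{2.3}
$$

At the solution, $G'(Ge)^++\tau L^2e$ is a multiple of $c$. Taking the inner product with $e$ identifies the multiple:

$$
G'(Ge)^++\tau L^2e=\gamma c. \tag{2.4}
$$

Let $d$ and $z$ be as in (2.2). The path $w(t)=(G(e+tz))^+$ is piecewise affine, with speed at most $L\|z\|$. The function $\|w(t)\|^2$ has the continuous derivative $2w(t)'Gz$, and its second derivative is at most $2L^2\|z\|^2$ on each piece. Using (2.2) and (2.4), we obtain

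$$
\begin{aligned}
\|(Gd)^+\|^2&\le\|(Ge)^+\|^2+2\langle G'(Ge)^+,z\rangle+L^2\|z\|^2\\
&\le\gamma+2\gamma\langle c,z\rangle\\
&=\gamma\big(2\langle c,d\rangle-1\big).
\end{aligned}
$$

It follows that $\langle c,d\rangle\ge1/2$. Since $2a-1\le a^2$ for all real $a$, it also follows that $\|(Gd)^+\|^2\le\gamma\langle c,d\rangle^2$. Together with (2.1) and (2.3), this proves (1.2). **Q.E.D.**

For the lower bounds on $\Gamma$ and $\Gamma_0$, we transfer homogeneous examples to a point of arbitrary rank.

**Lemma 2.2:** Let $G:\Re^{N\times N}\to\Re^r$ be linear, let $L$ be the Lipschitz constant of $d\mapsto(Gd)^+$, and let $c=G'\mu\ne0$ for some $\mu\ge0$. Suppose that $k\ge1$, $\rho_0>0$, and

$$
\langle c,d\rangle\le\rho_0\|(Gd)^+\|\qquad\text{whenever }\operatorname{rank}d\le k .
$$

For $s\ge0$, partition the square matrices of order $s+N$ into blocks of sizes $s$ and $N$, and put $x^*=\operatorname{diag}(I_s,0)$. Consider (P) with $\ell=s+k$ and

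$$
f(x)=-\langle c,x_{22}\rangle+\big(\|c\|+\rho_0L\big)\|x-x^*\|^2,\qquad g(x)=Gx_{22}.
$$

Then $x^*$ is the unique global minimum, with or without the rank constraint. The quantities $\mu^*$, $n$, and $\kappa$ at $x^*$ are those determined by $G$ and $c$, and $\rho\le\rho_0$.

**Proof:** If $g(x)\le0$, then $\langle c,x_{22}\rangle=\mu'g(x)\le0$, which proves the first assertion. The second holds because the derivatives at $x^*$ involve only the block $x_{22}$.

For the third, let $x\in X$ with $\delta=\|x-x^*\|\le1/2$. The block $x_{11}$ is invertible, and its inverse has operator norm at most 2. The Schur complement $d=x_{22}-x_{21}x_{11}^{-1}x_{12}$ has rank at most $k$ and satisfies

$$
\|d-x_{22}\|\le2\|x_{21}\|\|x_{12}\|\le\delta^2 .
$$

(If $s=0$, take $d=x$.) Therefore

$$
f(x^*)-f(x)\le\langle c,d\rangle-\rho_0L\delta^2\le\rho_0\big(\|(Gd)^+\|-L\delta^2\big)\le\rho_0\|g^+(x)\| .
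$$

Hence $\rho\le\rho_0$. **Q.E.D.**

**Proof of Proposition 1.2:** Take $G$ and $c$ from Example 1.1, with $S$ the space of symmetric $m\times m$ matrices. Then $\|\mu^*\|=1$, and by (1.4), Lemma 2.2 applies with $\rho_0=(1+\kappa^2(m/k-1))^{-1/2}$. It gives $\rho\le\rho_0$, and Prop. 1.1 gives the reverse inequality. **Q.E.D.**

The proof of Prop. 1.3 uses four standard facts.

(a) For $0<\eta<1$, the set of $N\times N$ matrices of unit norm and rank at most $j$ contains an $\eta$-net with at most $(9/\eta)^{(2N+1)j}$ elements ([CaP11], Lemma 3.1).

(b) On the unit sphere of a $\nu$-dimensional Euclidean space, $\nu\ge3$, a 1-Lipschitz function falls more than $\eta$ below its median with probability at most $\exp(-(\nu-2)\eta^2/2)$ (Lévy's inequality; see [MiS86]).

(c) A polynomial $Y$ of degree at most two in independent uniform signs satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Bonami's lemma; see [ODo14], Section 9.1).

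(d) If $Y_1,\ldots,Y_k$ are independent copies of a variable $Y$ with mean 0 and variance 1, the distribution function of $k^{-1/2}\sum_iY_i$ is uniformly within $k^{-1/2}\mathbb E|Y|^3$ of the standard normal one (the Berry–Esseen theorem).

**Proof of Proposition 1.3:**

*The lower bound.* Let $N=\lfloor m\rfloor$ and $r=N(N+1)/2\le n$. Put $e=I_N/\sqrt N$ and $a=(1,\ldots,1)/\sqrt r\in\Re^r$. Let $P_0$ be the projection on the traceless symmetric $N\times N$ matrices, and let $O$ be a uniformly distributed isometry from that space onto $a^\perp$. Define

$$
Gd=\langle e,d\rangle\,a+\kappa\,OP_0d,\qquad c=G'a=e .
$$

The map $G$ is surjective, so the constraint gradients are linearly independent. Moreover $\mu^*=a$, $d^*=e$, and $L\le\kappa$. Thus the condition number is at most $\kappa$.

On the unit sphere of $a^\perp$ we have $\|w^+\|^2+\|(-w)^+\|^2=1$, so $1/\sqrt2$ is a median of $\|w^+\|$. Fix a small $\eta>0$. By (b), each fixed unit matrix $y$ satisfies

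$$
\|(OP_0y)^+\|-\|P_0y\|/\sqrt2\ge-\eta \tag{2.5}
$$

except with probability at most $\exp(-(r-3)\eta^2/2)$.

Take a net as in (a), with $j=2k$. If $N/k$ exceeds a constant depending only on $\eta$, the union bound gives an $O$ for which (2.5) holds on the whole net. The left side of (2.5) is 2-Lipschitz in $y$, so it is at least $-3\eta$ for every unit matrix of rank at most $2k$.

Now let $\operatorname{rank}d\le k$ and $\langle e,d\rangle>0$. Scale $d$ so that its symmetric part $y$, whose rank is at most $2k$, has unit norm. As in Example 1.1, $\langle e,d\rangle\le\sqrt{k/N}$, and hence $\|P_0y\|^2\ge1-k/N$. Since $Gd\ge\kappa OP_0y$ componentwise,

$$
\frac{\|(Gd)^+\|}{\langle c,d\rangle}\ge\kappa\sqrt{\frac Nk}\left(\sqrt{\frac{1-k/N}2}-3\eta\right).
$$

By Lemma 2.2, the right side is a lower bound on $\Gamma_0(n,k,\kappa)$. The assertion follows by taking $\eta$ small and then $K$ large.

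*The upper bound.* Consider a problem with linearly independent active gradients. There is a nonempty open set of matrices $d$ on which $(Gd)^+=Gd$, so $L$ is the operator norm of $G$. Also, (1.1) gives

$$
\|c\|\ge\frac{\|\mu^*\|^2}{\|d^*\|}\ge\frac{L\|\mu^*\|}{\kappa}. \tag{2.6}
$$

Take a singular value decomposition $e=c/\|c\|=\sum_i\sigma_iu_iv_i'$. With independent uniform signs $\chi_i$, write

$$
\Big(\sum_i\chi_i\sqrt{\sigma_i}\,u_i\Big)\Big(\sum_i\chi_i\sqrt{\sigma_i}\,v_i\Big)'=e+Z,\qquad Z=\sum_{i<j}\chi_i\chi_j\sqrt{2\sigma_i\sigma_j}\,E_{ij}.
$$

Here the matrices $E_{ij}=(u_iv_j'+u_jv_i')/\sqrt2$ are orthonormal and orthogonal to $e$. The numbers $\|P_SE_{ij}\|^2$ lie in $[0,1]$ and have sum at most $n$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|GZ\|^2\le L^2\sum_{i<j}2\sigma_i\sigma_j\|P_SE_{ij}\|^2\le L^2\Big(\sum_{i<j}4\sigma_i^2\sigma_j^2\Big)^{1/2}\sqrt n\le L^2\sqrt{2n}. \tag{2.7}
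$$

Let $\bar Z$ be the average of $k$ independent copies of $Z$. Take a component of $G\bar Z$ that is not identically zero, and let $\zeta$ be this component divided by its standard deviation. By (c), $\zeta$ is a sum as in (d), with $\mathbb EY^4\le81$. Hence $\mathbb E|Y|^3\le27$ and $\mathbb E\zeta^4\le81$. For $T>0$, we use (d) on $[0,T]$ and Markov's inequality on $[T,\infty)$ to get

$$
\mathbb E(\zeta^+)^2=\int_0^\infty2t\,\mathbb P(\zeta>t)\,dt\le\frac12+\frac{27T^2}{\sqrt k}+\frac{81}{T^2}.
$$

We take $T^2=k^{1/4}$, sum over the components, and use (2.7). This gives

$$
\mathbb E\|(G\bar Z)^+\|^2\le\Big(\frac12+\frac{108}{k^{1/4}}\Big)\frac{L^2\sqrt{2n}}k .
$$

Choose a realization of $\bar Z$ that obeys this bound, and put $d=e+\bar Z$. Then $\operatorname{rank}d\le k$, $\langle c,d\rangle=\|c\|$, and $\|(Gd)^+\|\le L+\|(G\bar Z)^+\|$. From (2.1) and (2.6),

$$
\frac{\|\mu^*\|}{\rho}\le\kappa\left(1+\sqrt{\Big(\frac12+\frac{108}{k^{1/4}}\Big)\frac{\sqrt{2n}}k}\ \right).
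$$

Since $\sqrt{2n}\le m+1$, the right side is at most $(1+\epsilon)\kappa\sqrt{m/(2k)}$ once $k$ and $n/k^2$ are large enough. **Q.E.D.**
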